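# Asynchronous Coarse Q-learning Can Select Equilibria That the Closest-Loss Refinement Rejects

Claude

*Autonomous unpublished manuscript*

## A Strict equilibria, closest losses and long-run frequencies

This section states the question, summarizes the answers and collects two tools. We use the myopic Coarse Q-learning (CQL) model of Jehiel and Satpathy (2026a). A reduced tree $\mathcal T=(\mathcal S,\Omega,p,\pi)$ has finitely many classes, a family $\Omega$ of menus covering them, weights $p(\omega)>0$ and expected payoffs $\pi_s(\omega)$.[^1] Given valuations $\mathbf v\in\mathbb R^{\mathcal S}$ and a sensitivity $\beta<\infty$, put

$$\sigma^s_\omega(\mathbf v):=\frac{e^{\beta v_s}}{\sum_{j\in\omega}e^{\beta v_j}},\qquad \Xi_s(\mathbf v):=\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(\mathbf v),\qquad g_s(\mathbf v):=\frac{\sum_{\omega\ni s}p(\omega)\sigma^s_\omega(\mathbf v)\pi_s(\omega)}{\Xi_s(\mathbf v)}.$$

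Inverse propensity weighting leads to the *synchronous* mean field

$$\dot{\mathbf v}=g(\mathbf v)-\mathbf v. \tag{1}$$

Ordinary Q-learning with a common gain sequence leads to the *asynchronous* mean field

$$\dot v_s=f_s(\mathbf v):=\Xi_s(\mathbf v)\big(g_s(\mathbf v)-v_s\big). \tag{2}$$

Their common rest points are the smooth valuation equilibria (SVE). Accumulation points of SVE as $\beta\to\infty$ are called limiting SVE (LSVE).

A vector $\mathbf v^*$ is a *strict valuation equilibrium* (strict VE; Jehiel and Samet, 2007) if every menu $\omega$ has a unique highest-valued class $w(\omega)$, and every class that wins some menu is valued at its $p$-weighted mean payoff over the menus it wins. We call these classes *active* and the others *dormant*. For a dormant class, define its threshold and its gap by

$$\theta_s:=\min_{\omega\ni s}v^*_{w(\omega)},\qquad \Delta_s:=\theta_s-v_s^*>0 .$$

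Its *closest-loss payoff* $\ell_s$ is the $p$-weighted mean of $\pi_s(\omega)$ over the menus attaining this minimum. A dormant class is *misvalued* if $v_s^*\ne\ell_s$. It is *promising* if $\ell_s\ge\theta_s$, so that correcting its valuation would bring it back into use.

Jehiel and Satpathy (2026a, Section E.1; 2026b) show that logit trembles refine VE: a strict VE is an LSVE exactly when no class is misvalued. Since (1) and (2) have the same rest points, the refinement is the same for both (2026a, Proposition 3). We show that this robustness cannot be extended from rest points to long-run behavior, even when behavior concentrates on a single strict equilibrium. All results are for sufficiently large fixed $\beta$.

- On an open set of three-class trees, the SVE is unique and globally stable for (1). Yet ordinary Q-learning almost surely spends all but an exponentially small fraction of periods near a strict VE that is not an LSVE (Section B). This assumes bounded nondegenerate rewards and gains $(k+1)^{-\nu}$ with $\frac12<\nu<1$.
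- Part of the refinement survives in every tree. A strict VE with misvalued classes can retain long-run mass under (2) only if one of those with the smallest gap is promising (Section C).
- Every strict VE of every tree can be sustained by adding three classes. For almost every initial state in the natural invariant box, (2) then leads the old valuations to within an exponentially small distance of that VE. Under (1), the effect of the new classes eventually becomes exponentially small (Section D).
- The refinement also fails when valuations are sample averages of bounded nondegenerate rewards, with choice frequencies measured in logarithmic time (Section E).

The closest earlier results are the cycles of Jehiel and Satpathy (2026a,b) and Satpathy (2026). They show that learning need not converge, whereas here its frequencies select an equilibrium that the refinement has discarded. In games, Banchio and Mantegazza (2023) and Goll et al. (2025) trace cycles and metastable phases of Q-learning to unequal updating rates, and Benaïm et al. (2009) use time averages of cycles as predictions. The persistence of pessimism about an unused alternative is the hot stove effect of Denrell and March (2001).

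Throughout, $\|\cdot\|$ is the maximum norm and $\langle\psi\rangle:=\limsup_{T\to\infty}T^{-1}\int_0^T\psi\,dt$ along a given solution. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to\infty$. The letter $\kappa$ denotes positive constants independent of $\beta$.

[^1]: Menu probabilities are proportional to the weights. Normalizing them leaves (1) unchanged and rescales time in (2). As in Jehiel and Satpathy (2026b), a class may have the same expected payoff in all its menus.

### A.1 The drift near a strict equilibrium

Fix a strict VE $\mathbf v^*$. Let $p_s^*$ be the total weight of the menus won by $s$, so that $p_s^*=0$ for dormant classes. We say that *winners lead by* $\mu>0$ at $\mathbf v$ if $v_{w(\omega)}\ge v_j+\mu$ for all $\omega$ and all $j\in\omega\setminus\{w(\omega)\}$.

**Lemma A.1.** *Let $\mathbf v$ range over a bounded set on which winners lead by $\mu$. The following estimates hold uniformly.*

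*(i) For every class, $f_s(\mathbf v)=p_s^*(v_s^*-v_s)+O(e^{-\beta\mu})$.*

*(ii) If also $|v_j-v_j^*|=o(1/\beta)$ for all active $j$, then every dormant $s$ satisfies $g_s(\mathbf v)=\ell_s+o(1)$, and $\Xi_s(\mathbf v)e^{\beta(\theta_s-v_s)}$ tends to a positive constant.*

*Proof.* Each winner is chosen with probability $1-O(e^{-\beta\mu})$. Substituting this in $f_s=\sum_{\omega\ni s}p(\omega)\sigma_\omega^s(\pi_s(\omega)-v_s)$ gives (i). Under the hypothesis of (ii),

$$\sigma_\omega^s(\mathbf v)\,e^{\beta(\theta_s-v_s)}=(1+o(1))\,e^{\beta(\theta_s-v^*_{w(\omega)})}.$$

The right side tends to one on the closest-loss menus of $s$ and to zero on its other menus. □

### A.2 From mean-field averages to the learning process

In period $k$ a menu is drawn independently, a class $s_k$ is chosen by logit, and a reward $X_k$ is observed. Its conditional law depends only on the menu and the class, and has mean $\pi_s(\omega)$. In all statements about the learning process, these laws are assumed to have bounded support and positive variance. Ordinary Q-learning is the recursion

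$$\mathbf v_{k+1}=\mathbf v_k+(k+1)^{-\nu}\,\mathbf e_{s_k}\big(X_k-v_k(s_k)\big),\qquad \tfrac12<\nu<1. \tag{3}$$

Its iterates are bounded and its mean field is (2).

The next lemma covers both (3) and sample averaging. Consider

$$\zeta_{k+1}=\zeta_k+\alpha_k\big(G(\zeta_k)+\eta_{k+1}\big),\qquad \alpha_k=(k+k_0)^{-\nu},\quad k_0\ge1,\quad \tfrac12<\nu\le1 .$$

Here $G$ is smooth on an open subset of an affine space, the iterates almost surely stay in a compact part of that subset, and the $\eta_k$ are bounded martingale differences. Put $\gamma_k:=1$ if $\nu<1$ and $\gamma_k:=\alpha_k$ if $\nu=1$.

**Lemma A.2.** *Suppose that all compact invariant sets of $\dot\zeta=G(\zeta)$ lie in an invariant plane. Let $\zeta^\circ$ be a rest point whose two eigenvalues along this plane have positive real parts. Suppose that the conditional covariance of the noise is uniformly positive definite near $\zeta^\circ$. Let $\psi$ be bounded and upper semicontinuous, with $\langle\psi\rangle\le\delta$ along every orbit other than $\zeta^\circ$ that lies in a compact invariant set. Then, almost surely,*

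$$\limsup_{n\to\infty}\frac{\sum_{k<n}\gamma_k\psi(\zeta_k)}{\sum_{k<n}\gamma_k}\le\delta .$$

*Proof.* We use two published results. First, the limit set $\mathcal L$ of such a recursion is almost surely compact, invariant and internally chain transitive, so the flow on it has no proper attractor or repeller (Benaïm, 1999, Sections 4–5). Second, under the stated gain and noise conditions, convergence to a rest point with an eigenvalue of positive real part has probability zero (Pemantle, 1990, Theorem 1). Since $\zeta^\circ$ repels within the plane, $\zeta^\circ\in\mathcal L$ would force $\mathcal L=\{\zeta^\circ\}$. Hence $\zeta^\circ\notin\mathcal L$ almost surely.

The rest is the usual occupation-measure argument (cf. Benaïm and Schreiber, 2000). For a smooth compactly supported function $\chi$,

$$\frac{\gamma_k}{\alpha_k}\big(\chi(\zeta_{k+1})-\chi(\zeta_k)\big)=\gamma_k\nabla\chi(\zeta_k)\cdot\big(G(\zeta_k)+\eta_{k+1}\big)+e_k,$$

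where $|e_k|$ is at most a constant times $\gamma_k\alpha_k$. Sum over $k<n$ and divide by $\sum_{k<n}\gamma_k$. The left side tends to zero by summation by parts. So do the remainder and, almost surely, the martingale term.

Applying this to a countable dense family of functions $\chi$, every limit point $\mathfrak m$ of the weighted empirical measures satisfies $\int\nabla\chi\cdot G\,d\mathfrak m=0$ for all $\chi$. Thus $\mathfrak m$ is an invariant measure carried by $\mathcal L$. Invariance and Fatou's lemma give $\int\psi\,d\mathfrak m\le\int\langle\psi\rangle\,d\mathfrak m\le\delta$. Upper semicontinuity of $\psi$ completes the proof. □

## B Failure of the refinement with three classes

We construct trees in which the two mean fields make opposite long-run choices from one menu. There are three classes $a,b,c$ and three menus.

| Menu | Weight | Payoffs |
|---|---|---|
| $\{a,b\}$ | $P$ | $\pi_a=0,\quad \pi_b=A$ |
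| $\{b,c\}$ | $1$ | $\pi_b=-B,\quad \pi_c=1+N(1+E)$ |
| $\{c\}$ | $N$ | $\pi_c=-E$ |

We assume

$$P>0,\qquad A>1,\qquad E>0,\qquad B>(PA+1)(1+E). \tag{4}$$

The map $g$ takes values in $\{0\}\times\mathcal K$, where $\mathcal K:=[-B,A]\times[-E,1]$. Under either mean field each $v_s$ moves toward $g_s$. This box is therefore positively invariant and contains every compact invariant set.

For every $\Delta>0$, the vector $(v_a,v_b,v_c)=(0,-\Delta,1)$ is a strict VE. In it, $b$ is dormant and misvalued, with $\theta_b=0$ and $\ell_b=A$.

**Proposition 1** (Selection of a rejected equilibrium)**.** *Assume (4). For every sufficiently large $N$ there are $\xi_N\in(0,1)$ and $\Delta\in(0,E)$ with the following property. Put $\mathbf v^*:=(0,-\Delta,1)$ and fix $\varepsilon\in(0,\Delta)$. Then, for all sufficiently large $\beta$:*

*(i)* ***Synchronous convergence:*** *There is a unique SVE $\mathbf v^\beta$, and it is globally asymptotically stable for (1). As $\beta\to\infty$, it tends to $(0,\xi_N,\xi_N)$, where $b$ is chosen over $a$.*

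*(ii)* ***Asynchronous concentration:*** *Every solution of (2) in $\{0\}\times\mathcal K$ other than $\mathbf v^\beta$ satisfies*

$$\big\langle\mathbf 1\{\|\mathbf v-\mathbf v^*\|\ge\varepsilon\}\big\rangle\le e^{-\beta\varepsilon/2},\qquad \langle\Xi_b\rangle\le e^{-\beta(\Delta-\varepsilon)} .$$

*(iii)* ***Almost-sure selection:*** *From every initial valuation, the recursion (3) almost surely satisfies*

$$\limsup_n\frac{\#\{k<n:\|\mathbf v_k-\mathbf v^*\|\ge\varepsilon\}}{n}\le e^{-\beta\varepsilon/2},\qquad \limsup_n\frac{\#\{k<n:s_k=b\}}{n}\le e^{-\beta(\Delta-\varepsilon)} .$$

The mechanism is as follows. While $b$ is dormant, its trembles do concentrate on $\{a,b\}$, and its valuation rises exponentially slowly. Eventually it overtakes $a$, then $c$, and starts collecting the payoff $-B$. Class $c$ is now sampled only in its poor singleton menu and falls even faster, so it cannot displace $b$ until both valuations are negative. At that point $c$ recovers and $b$ is dormant again. This burst takes bounded time, but it undoes everything learned during the preceding dormant phase.

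### B.1 Dormant phases and bursts

Write $\sigma(t):=(1+e^{-\beta t})^{-1}$. On the plane $v_a=0$, set

$$x:=v_b,\qquad y:=v_c,\qquad d:=x-y,\qquad r:=\sigma(x),\qquad q:=\sigma(d).$$

Thus $r$ and $q$ are the probabilities of choosing $b$ in its two menus. Treating $x\le0$ and $x\ge0$ separately gives

$$q/r\le 2e^{-\beta(y-x^+)}. \tag{5}$$

Put $\widehat N:=N(1+E)$ and $\phi(y):=(1-y)/(1+E)$. The asynchronous mean field is the case $u\equiv0$ of

$$\dot x=Pr(A-x)-q(B+x),\qquad \dot y=\widehat N\big(\phi(y)-q\big)+(1-q+u)(1-y). \tag{6}$$

For use in Section D, we allow any measurable input $u(t)\in[0,U]$. The box $\mathcal K$ remains positively invariant. On it,

$$|\dot x|\le M_0:=(P+1)(A+B),\qquad \big|\dot d-\widehat N(q-\phi(y))\big|\le M:=M_0+(1+U)(1+E). \tag{7}$$

Let $h(x):=P(A-x)-\phi(x)(B+x)$. This is a convex quadratic, and (4) gives $h(-E)<0$, $h(0)<0$ and $h(1)>0$. Hence there is $\xi\in(0,1)$ such that $h<0$ on $[-E,\xi)$ and $h>0$ on $(\xi,1]$. Put $\rho:=\frac14\min\{E,\xi,1-\xi\}$, and define the following subsets of $\mathcal K$:

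$$\Sigma:=\{x\le\tfrac14,\ y\ge\tfrac12\},\qquad \Sigma^{\rm out}:=\{x=\tfrac14,\ y\ge\tfrac12\},\qquad \Sigma^{\rm in}:=\{|x+E|<2\rho,\ y>\tfrac12\}.$$

**Lemma B.1.** *Assume (4). There are $t_0,\kappa_0>0$, depending only on $P,A,B,E$, with the following property. For each $U$ and each sufficiently large $N$, there is $T<\infty$ such that, for all sufficiently large $\beta$ and all inputs $u$:*

*(i)* ***Dormant phase:*** *A solution of (6) in $\Sigma$ stays there until it reaches $\Sigma^{\rm out}$. Meanwhile $Pr/2\le\dot x\le M_0r$.*

*(ii)* ***Burst:*** *A solution starting on $\Sigma^{\rm out}$ is in $\Sigma^{\rm in}$ at some time at most $T$. Before that time, $y<0$ on an interval of length $t_0$.*

*(iii)* ***Exceptional solutions:*** *A solution in $\mathcal K$ that never meets $\Sigma$ stays in a compact convex set $\mathcal Z$. On $\mathcal Z$, the divergence of (6), computed with $u$ held fixed, is at least $\kappa_0N\beta$.*

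*Proof.* **Step 1: dormant phases.** On $\Sigma$, (5) gives $q\le2e^{-\beta/4}r$. For large $\beta$ this yields the bounds on $\dot x$, and also $\dot y>0$ at $y=\frac12$. This proves (i).

**Step 2: greedy paths.** A *greedy path* is a Lipschitz solution of (6) in $\mathcal K$ with measurable $r,q\in[0,1]$ and $u\in[0,U]$, where $r=\mathbf 1\{x>0\}$ whenever $x\ne0$, and $q=\mathbf 1\{d>0\}$ whenever $d\ne0$.

Every sequence of solutions with $\beta\to\infty$ has a subsequence converging to a greedy path, uniformly on bounded time intervals. This follows from the Arzelà–Ascoli theorem and weak\* compactness of $(r,q,u)$, because (6) is affine in these three variables.

For large $N$, greedy paths have the following properties at almost every time.

- **(G1)** If $d>0$, then $\dot x\le h(-E)<0$. If $d<0<x$, then $\dot x\ge h(1)>0$.
- **(G2)** If $d=0$, then $\dot x\le-\kappa$ when $x\le\xi-\rho$, and $\dot x\ge\kappa$ when $x\ge\xi+\rho$.
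- **(G3)** If $d>0$ and $y\ge-E+\rho$, then $\dot d>0$. If $d<0$ and $y\le1-\rho$, then $\dot d<0$.

Property (G1) follows from (6) and $-E\le y\le1$. For (G2), note that $\dot d=0$ almost everywhere on $\{d=0\}$. There, (7) gives $|q-\phi(x)|\le M/\widehat N$. Up to an error of at most $(B+1)M/\widehat N$, the derivative $\dot x$ is therefore at most $h(x)$, and equals $h(x)$ if $x>0$. Property (G3) follows from (7) once $N\rho>M$.

We now follow a greedy path through four cases.

(a) *Suppose $d<0<x$ at some time.* By (G1), $x$ rises until the path reaches the diagonal $d=0$. By (G3), this happens at a level at least $1-\rho$. By (G1) and (G2), $x$ then keeps rising at a rate bounded away from zero as long as $d\le0$. Since $y\le1$, the path reaches a point with $d>0$ and $x>\frac34$.

(b) *Suppose $d>0$ at some time.* In the same way, $x$ falls until the path reaches the diagonal, at a level at most $-E+\rho$. It keeps falling at a rate bounded away from zero as long as $d\ge0$. Since $y\ge-E$, the path reaches a point with $d<0$ and $|x+E|<2\rho$.

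(c) *Suppose $d<0$ and $x\le0$ at some time.* While $d<0$, we have $\dot y\ge N(1-y)$ and $\dot x\ge0$. If $x<0$, then $x$ stays constant and $y$ rises above $\frac12$. If $x=0$, either the same happens or the path passes to case (a).

(d) *Suppose $d=0$ at all times.* By (G2), the path lies in $S:=\{(x,x):|x-\xi|\le\rho\}$, since otherwise it would leave $\mathcal K$.

Consequently, every greedy path starting outside $S$ enters $\{x<\frac14,\ y>\frac12\}$. Every greedy path starting on $\Sigma^{\rm out}$ passes through (a), (b) and (c), and enters $\Sigma^{\rm in}$.

In the latter case, the descent in (b) takes $x$ from above $\frac34$ to below zero with $d>0$. It lasts at least $3/(4M_0)$. During it, $\dot y\le M-NE$ whenever $y\ge0$. For large $N$, it therefore contains a closed interval of length $t_0:=1/(2M_0)$ on which $y<0$.

**Step 3: finite sensitivity.** If (ii) failed, there would be solutions violating it along sequences $\beta\to\infty$ and $T\to\infty$. A subsequence would converge to a greedy path starting on $\Sigma^{\rm out}$. That path satisfies the required strict inequalities in finite time, a contradiction. The same argument shows that, for large $\beta$, every solution starting at distance at least $\rho$ from $S$ meets $\Sigma$.

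**Step 4: exceptional solutions.** By Step 3, a solution that never meets $\Sigma$ always satisfies $|x-\xi|\le2\rho$ and $|y-\xi|\le2\rho$. Put

$$q_-:=\tfrac12\phi(\xi+2\rho)>0,\qquad q_+:=\tfrac12\big(1+\phi(\xi-2\rho)\big)<1 .$$

For large $N$, (7) gives $\dot d\ge1$ whenever $q>q_+$. Since $q$ increases with $d$, this would persist forever, which is impossible. Likewise $q<q_-$ is impossible. The solution thus stays in the compact convex set

$$\mathcal Z:=\{|x-\xi|\le2\rho,\ |y-\xi|\le2\rho,\ q_-\le q\le q_+\}.$$

Differentiating (6) shows that its divergence is at least

$$\beta q(1-q)(\widehat N-A-B)-(P+1+N+U).$$

On $\mathcal Z$, the factor $q(1-q)$ has a positive lower bound depending only on $P,A,B,E$. This proves (iii). □

### B.2 Proof of Proposition 1

**Step 1: the synchronous dynamics.** On $\{0\}\times\mathcal K$,

$$g_b=\frac{PrA-qB}{Pr+q}\le G_b(q):=\frac{PA-qB}{P+q},\qquad g_c=G_c(q):=1-\frac{\widehat Nq}{N+1-q}.$$

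The function $H:=G_b-G_c$ satisfies $H(0)>0>H(1)$ by (4), and its numerator has degree at most two. It therefore has exactly one zero $q^\circ$ in $(0,1)$, and $H'(q^\circ)<0$.

Put $\xi_N:=G_c(q^\circ)$. As $N\to\infty$, we have $G_c(q)\to1-(1+E)q$ uniformly. Hence $h(\xi_N)\to0$ and $\xi_N\to\xi$. Take $N$ so large that $\xi_N>\xi/2$. Choose $\delta>0$ such that $H'<0$ on $[q^\circ-\delta,q^\circ+\delta]\subset(0,1)$ and $G_c(q^\circ+\delta)>\xi/2$.

For large $\beta$, the following inequalities come to hold in succession, each within a bounded time, and then persist.

1. $q\le q^\circ+\delta$. Indeed, when $q\ge q^\circ+\delta$ we have $d\ge-O(1/\beta)$, so $\dot d\le H(q)-d\le-\kappa$.
2. $y\ge\xi/2$. Indeed, $G_c$ is decreasing, so now $\dot y\ge G_c(q^\circ+\delta)-y$.
3. $x\ge\xi/4$. Indeed, when $x\le\xi/4$, (5) gives $g_b=A-o(1)$ and so $\dot x>\frac12$.
4. $q\ge q^\circ-\delta$. Indeed, now $\dot d=H(q)-d+o(1)$, which is at least $\kappa$ when $q\le q^\circ-\delta$.

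They define a compact, convex, positively invariant set. On it, $1-r\le e^{-\beta\xi/4}$. In the coordinates $(x,d)$, the Jacobian there satisfies

$$\partial_x\dot x=-1+o(1),\qquad \partial_x\dot d=o(1),\qquad \partial_d\dot x=O(\beta),\qquad \partial_d\dot d\le-\kappa\beta .$$

For a large fixed $L$ and all large $\beta$, its logarithmic norm with respect to $|x|+L|d|$ is at most $-\frac12$. The flow contracts this set onto a single rest point $\mathbf v^\beta$, whose planar Jacobian is Hurwitz.

The point $\mathbf v^\beta$ is thus the only nonempty compact invariant set. All solutions of (1) are bounded and the remaining eigenvalue is $-1$, so $\mathbf v^\beta$ is globally asymptotically stable. Since $\delta$ can be arbitrarily small, the equilibrium value of $q$ tends to $q^\circ$. Hence $d\to0$ and $y\to\xi_N$, proving (i).

**Step 2: every other asynchronous solution bursts.** Let $U=0$. By Lemma B.1(i), $\mathbf v^\beta$ is not in $\Sigma$. It therefore lies in $\mathcal Z$, and its asynchronous planar Jacobian has positive trace. The determinant is $\Xi_b\Xi_c$ times the synchronous determinant, and so is also positive. Thus $\mathbf v^\beta$ is a source in the plane.

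Bendixson's criterion excludes periodic orbits in $\mathcal Z$. By the Poincaré–Bendixson theorem, a solution that stays in $\mathcal Z$ has $\mathbf v^\beta$ in its limit set, and hence equals $\mathbf v^\beta$. Every other solution meets $\Sigma$ and then alternates forever between dormant phases and bursts.

**Step 3: where bursts end.** We claim that the greedy path from $(\frac14,1)$ is unique. It first moves horizontally to $(1,1)$. There, $\dot d=P(A-1)+q(\widehat N-B-1)>0$ for every $q\in[0,1]$, so it crosses the diagonal immediately.

Restart time at this crossing. While $d>0$, we have $y=-E+(1+E)e^{-Nt}$, and $x$ decreases, crossing zero transversally. By case (b) in Lemma B.1, the path returns to the diagonal at a negative level, and hence at a time $\tau\ge1/M_0$. At that point, for large $N$,

$$\dot d\big|_{q=1}=\widehat Ne^{-N\tau}-(B+x)<0,\qquad \dot d\big|_{q=0}=-(N+1)(1-y)<0 .$$

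Since $\dot d$ is affine in $q$, the path again crosses immediately. From then on, $x$ remains at $-\Delta$, where

$$\Delta:=E-(1+E)e^{-N\tau}\in(0,E). \tag{8}$$

Now return to finite $\beta$. A dormant phase starting in $\Sigma^{\rm in}$ has $x<-E/2$ initially, and $\dot x\le M_0e^{\beta x}$. Its duration therefore tends to infinity with $\beta$. Throughout it, $\dot y=(N+1)(1-y)+o(1)$, so the next burst starts at $(\frac14,1-o(1))$. By compactness and the uniqueness just proved, every burst after the first ends at $x=-\Delta+o(1)$, uniformly over solutions and bursts.

**Step 4: counting time.** Consider a cycle made of such a burst and the following dormant phase. Crossing $[-\Delta+\varepsilon/6,\,-\Delta+\varepsilon/3]$ takes time at least $\kappa e^{\beta(\Delta-\varepsilon/3)}$, so the cycle lasts at least this long.

Since $\dot x\ge Pr/2$, the dormant phase spends time $O(e^{\beta(\Delta-\varepsilon)})$ in $\{x\ge-\Delta+\varepsilon\}$. It spends time $O(1)$ in $\{y\le1-\varepsilon\}$, and the burst lasts at most $T$. The fraction of the cycle spent at distance at least $\varepsilon$ from $\mathbf v^*$ is therefore $O(e^{-2\beta\varepsilon/3})$.

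During the dormant phase, $\Xi_b=Pr+q\le3\dot x$. The integral of $\Xi_b$ over the cycle is thus $O(1)$, and its average is $O(e^{-\beta(\Delta-\varepsilon/3)})$. This proves (ii).

**Step 5: the learning process.** Conditioning on the menu and the chosen class shows that the noise covariance in (3) dominates a positive multiple of $\operatorname{diag}(\Xi_s)$. Lemma A.2 therefore applies, with $\zeta^\circ=\mathbf v^\beta$, to both functions in (ii). The conditional probability of choosing $b$ is $\Xi_b/(P+1+N)$, so the martingale strong law gives the bound on realized choices. This proves (iii). □

Up to a common positive affine transformation of payoffs, $(P,A,B,E,N)$ are local coordinates on the trees with these three menus. All lower bounds imposed on $N$ are locally bounded in the other parameters. Proposition 1 therefore holds on a nonempty open set of such trees.

Neither the exponent $\Delta$ nor the number of classes can be improved. Within distance $\varepsilon$ of $\mathbf v^*$, trembles alone select $b$ with probability at least $\kappa e^{-\beta(\Delta+2\varepsilon)}$. With two classes, a dormant class has no singleton menu and so belongs to just one menu. Its valuation then converges to its closest-loss payoff under (2).

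## C What remains of the refinement

We next derive a restriction that holds in every tree. A mistaken valuation is corrected on the time scale $e^{\beta\Delta_s}$. It can persist only if some class returns to use on that time scale or a shorter one.

**Proposition 2** (A necessary condition)**.** *Let $\mathbf v^*$ be a strict VE. Suppose that some misvalued class $j$ satisfies $\Delta_j<\Delta_s$ for every promising class $s$. Then there is $\varepsilon>0$ such that, for all sufficiently large $\beta$, every solution of (2) satisfies*

$$\big\langle\mathbf 1\{\|\mathbf v-\mathbf v^*\|\le\varepsilon\}\big\rangle\le e^{-\beta\varepsilon}.$$

*Proof.* Define a box $\mathcal B$ as follows. If $s$ is active or promising, require $|v_s-v_s^*|\le2\varepsilon$. Otherwise, require $v_s$ to be within $2\varepsilon$ of the segment joining $v_s^*$ and $\ell_s$. Both endpoints of this segment lie strictly below $\theta_s$. For small $\varepsilon$, winners therefore lead by some $\mu>0$ throughout $\mathcal B$. We also require $4\varepsilon<|\ell_j-v_j^*|$, and $6\varepsilon<\Delta_s-\Delta_j$ for every promising $s$. Put

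$$t_1:=e^{\beta(\Delta_j+3\varepsilon)},\qquad t_2:=e^{\beta(\Delta_j+4\varepsilon)} .$$

**Step 1: confinement.** Start within $\varepsilon$ of $\mathbf v^*$. As long as the solution remains in $\mathcal B$, Lemma A.1(i) gives

$$|v_s(t)-v_s^*|\le\varepsilon e^{-p_s^*t}+O(e^{-\beta\mu})\qquad\text{for active }s .$$

It also shows that dormant valuations move by $o(1)$ during $[0,\beta]$. From time $\beta$ onward, Lemma A.1(ii) applies.

A promising class then moves at speed $O(e^{-\beta(\Delta_s-2\varepsilon)})$, so its total displacement by time $t_2$ is $o(1)$. Every other dormant class moves toward $\ell_s+o(1)$, so its drift points inward at both ends of its interval. The solution thus stays in $\mathcal B$ until time $t_2$.

**Step 2: correction.** During $[\beta,t_2]$, whenever $|v_j-v_j^*|\le2\varepsilon$, the valuation $v_j$ moves toward $\ell_j$ at speed at least $\kappa e^{-\beta(\Delta_j+2\varepsilon)}$. It leaves this interval before $t_1$ and cannot return before $t_2$.

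Cover the visits to the $\varepsilon$-ball by successive time blocks of length $t_2$, each starting at the first visit after the preceding block. Each block contains at most $t_1$ units of time in the ball. The result follows from $t_1/t_2=e^{-\beta\varepsilon}$. □

For a single dormant class, this condition is sharp in terms of $(v_s^*,\theta_s,\ell_s)$, except for the boundary case $\ell_s=\theta_s$, which we do not treat. Proposition 2 excludes $v_s^*\ne\ell_s<\theta_s$.

Conversely, every triple $v_s^*<\theta_s<\ell_s$ occurs in Proposition 1 after an affine change of units. To see this, fix $P,A$, let $E$ range over a compact interval around $A(\theta_s-v_s^*)/(\ell_s-\theta_s)$, and take $B$ and then $N$ large. By transversality, $\Delta$ is continuous in $E$, and by (8) it is uniformly close to $E$. The intermediate value theorem gives the required ratio $\Delta/A$.

Thus an error about a lone dormant class is corrected when it is harmless, but it can persist when it keeps that class out of use.

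## D Sustaining an arbitrary strict equilibrium

We now use bursts to sustain all the valuations of a given strict VE. One could pin these valuations directly by adding singleton menus, but that would change the closest-loss payoffs and create a new LSVE. In our extension, every strict VE that the refinement rejected remains rejected.[^2]

Below, $\mathbf v$, $g$ and $f$ refer to the classes and maps of the original tree. The added class $a$ has a single payoff, and its valuation is fixed at that payoff on the box $\mathcal X$. Open sets and Lebesgue measure refer to the remaining coordinates.

[^2]: Testing a refinement against small elaborations of the model goes back to Fudenberg et al. (1988). Their elaborations make a rejected equilibrium pass the refinement. Ours act only through the learning dynamics.

**Proposition 3.** *Let $\mathbf v^*$ be a strict VE of a tree $\mathcal T$ whose weights sum to one. One can add three classes and $|\mathcal S|+3$ menus, with fixed weights and payoffs, so that the following holds. Let $\mathcal T_\lambda$ be the extension in which the old menus keep their payoffs and have weights $\lambda p$. There are $\kappa>0$ and a box $\mathcal X$, positively invariant for both mean fields and containing all their compact invariant sets, such that for each $\lambda>0$ and all sufficiently large $\beta$:*

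*(i)* ***Negligible synchronous effect:*** *Every synchronous solution in $\mathcal X$ eventually satisfies*

$$\|\dot{\mathbf v}-(g(\mathbf v)-\mathbf v)\|\le e^{-\kappa\beta}.$$

*Moreover, no strict VE of $\mathcal T$ with a misvalued class is the restriction of an LSVE of $\mathcal T_\lambda$.*

*(ii)* ***Local selection, however rare the new menus:*** *Asynchronous solutions starting in a nonempty open subset of $\mathcal X$, independent of $\lambda$ and $\beta$, satisfy*

$$\limsup_{t\to\infty}\|\mathbf v(t)-\mathbf v^*\|\le e^{-\kappa\beta}. \tag{9}$$

*(iii)* ***Almost-global selection:*** *If $\lambda\le1$, then (9) holds for the asynchronous solution from almost every point of $\mathcal X$.*

*Proof.* **Step 1: construction.** A positive affine change of payoff units only rescales $\beta$. We may therefore assume that all old payoffs and all coordinates of $\mathbf v^*$ lie in the interior of $I:=[\frac1{16},\frac18]$. Choose $\varepsilon,\mu\in(0,1)$ such that the $\varepsilon$-ball around $\mathbf v^*$ lies in $I^{\mathcal S}$ and winners lead by $\mu$ on it.

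Add the classes and menus of Section B with

$$P=1,\qquad A=2,\qquad B=7,\qquad E=\mu/4 .$$

Then (4) holds. Also $h(\frac12)<0$, so $\xi>\frac12$.

For each old class $s$, add the menu $\{s,c\}$ with weight $W$, payoff $v_s^*$ for $s$ and payoff $1$ for $c$. With $t_0$ from Lemma B.1, choose $W$ so that

$$e^{-Wt_0/2}+2/W\le\varepsilon/2 . \tag{10}$$

Put $U:=W|\mathcal S|$. Take $N$ large enough for Lemma B.1 and Proposition 1(i), and such that $\kappa_0N>2|\mathcal S|(1+W)$.

The box $\mathcal X:=I^{\mathcal S}\times\{0\}\times\mathcal K$ contains the range of the extended payoff map, and so has the stated invariance properties. In the asynchronous system, $(x,y)$ solves (6) with $u=W\sum_{s\in\mathcal S}\sigma(y-v_s)$, while

$$\dot v_s=\lambda f_s(\mathbf v)+W\sigma(v_s-y)(v_s^*-v_s),\qquad s\in\mathcal S. \tag{11}$$

**Step 2: the synchronous system.** The new conditional payoff of $c$ is an average of $G_c(q)$ and $1$, so it is at least $G_c(q)$. Inequalities 1 and 2 in Step 1 of Section B.2 therefore still hold. In particular, eventually $y\ge\frac14$.

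From then on, every old class satisfies

$$\sigma(v_s-y)\le e^{\beta(v_s-1/4)},\qquad \Xi_s(\mathbf v)\ge\kappa e^{\beta(v_s-1/8)} .$$

Its new menu supplies a share $O(e^{-\beta/8})$ of its observations. This proves the first claim in (i).

In particular, every SVE of the extension satisfies $g(\mathbf v)-\mathbf v=O(e^{-\beta/8})$. Suppose the old coordinates of such SVE converge to a strict VE of $\mathcal T$, and apply Lemma A.1 at that VE. Part (i) shows that the active coordinates converge exponentially fast. Part (ii) then shows that each dormant coordinate converges to its closest-loss payoff. The limit has no misvalued class.

**Step 3: local selection.** While $\|\mathbf v-\mathbf v^*\|\le\varepsilon$, equation (11) and Lemma A.1(i) give, almost everywhere,

$$\frac{d}{dt}|v_s-v_s^*|\le-W\sigma(v_s-y)\,|v_s-v_s^*|+O(e^{-\beta\mu}).$$

By Lemma B.1, a dormant phase starting in $\Sigma^{\rm in}$ and the following burst together last $O(e^{2\beta E})=O(e^{\beta\mu/2})$. The error accumulated over this cycle is $O(e^{-\beta\mu/2})$. The burst contains an interval of length $t_0$ on which $y<0<v_s$, and hence $\sigma(v_s-y)\ge\frac12$.

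Let $\delta_i$ be the distance from $\mathbf v$ to $\mathbf v^*$ at the start of the $i$-th cycle. During that cycle the distance is at most $\delta_i+O(e^{-\beta\mu/2})$, and

$$\delta_{i+1}\le e^{-Wt_0/2}\delta_i+O(e^{-\beta\mu/2}).$$

If $\delta_1\le3\varepsilon/4$, induction shows that the solution never leaves the $\varepsilon$-ball and that its limiting distance is $O(e^{-\beta\mu/2})$. This proves (ii), with the open set $\{\|\mathbf v-\mathbf v^*\|<\varepsilon/2\}\times\{0\}\times\Sigma^{\rm in}$.

**Step 4: almost-global selection.** Let $\lambda\le1$, so that $|\lambda f_s|\le1$ on $I^{\mathcal S}$. If $(x,y)$ ever meets $\Sigma$, a burst follows. By (10) and (11), its interval of length $t_0$ brings $\mathbf v$ within $\varepsilon/2$ of $\mathbf v^*$, wherever $\mathbf v$ was before. The rest of the burst adds $o(1)$ to this distance, so Step 3 applies.

The remaining initial states belong to the set $\mathcal Y$ of points whose forward orbits stay in $I^{\mathcal S}\times\{0\}\times\mathcal Z$. This set is compact and positively invariant. The dependence of $u$ on $y$ contributes $(1-y)\partial_yu\ge0$ to the divergence. The old coordinates contribute at least $-|\mathcal S|(1+W)(1+\beta)$. On $\mathcal Y$, the full divergence is therefore at least

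$$\kappa_0N\beta-|\mathcal S|(1+W)(1+\beta)\ge1$$

for large $\beta$. By Liouville's formula, the time-one map multiplies the volume of $\mathcal Y$ by at least $e$. It also maps $\mathcal Y$ into itself, so $\mathcal Y$ has measure zero. □

Proposition 3 is a statement about the mean fields. It is consistent with Proposition 2, because $b$ is promising and rests closer to its threshold than any old dormant class does.

### D.1 Example: the all-bad equilibrium

Jehiel and Satpathy (2026a, Section E.1) illustrate their refinement with a tree of three binary menus. Its strict VE $(3,5,4)$ selects the worse alternative in every menu. The refinement rejects it because its dormant class is valued at $3$ but has closest-loss payoff $5$.

By Proposition 3, this tree has a six-class extension in which no LSVE restricts to $(3,5,4)$. Nevertheless, for large $\beta$, almost every asynchronous solution in $\mathcal X$ eventually keeps the old valuations exponentially close to $(3,5,4)$. In each original menu, the worse alternative is then chosen with probability exponentially close to one.

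## E Failure of the refinement under sample averaging

We finally turn to the visit-count rule of Jehiel and Satpathy (2026b). Given prior weights $n_s^0>0$, it sets

$$v_k(s)=\frac{n_s^0v_0(s)+\sum_{i<k}\mathbf 1\{s_i=s\}X_i}{n_s^0+\sum_{i<k}\mathbf 1\{s_i=s\}} . \tag{12}$$

This rule gives larger steps to rarely chosen classes, so one might expect it to restore the refinement. Its natural clock is $\log k$, and we measure frequencies on that clock.

Take the menus of Section B with equal probabilities and with payoffs

$$(\pi_a,\pi_b)=(0,2)\ \text{ in }\{a,b\},\qquad (\pi_b,\pi_c)=(-3,4)\ \text{ in }\{b,c\},\qquad \pi_c=-2\ \text{ in }\{c\}.$$

These payoffs lie outside (4). As before, the policy that never chooses $b$ is supported by the strict VE $(0,-\Delta,1)$, $\Delta>0$, all of which the refinement rejects.

**Proposition 4.** *In this tree, the following hold.*

*(i) For all sufficiently large $\beta$, the SVE is unique. The probability of choosing $b$ at this SVE tends to $5/12$ as $\beta\to\infty$.*

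*(ii) For every $\varepsilon>0$ and all sufficiently large $\beta$, from any initial valuations and positive prior weights, the process (12) almost surely satisfies*

$$\limsup_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{\mathbf 1\{s_k=b\}}{k}\le\varepsilon .$$

*Proof.* **Step 1: reduction to the plane.** Let $n^0:=\sum_sn_s^0$. Let $\zeta_k$ list the denominators and numerators in (12), each divided by $k+n^0$. Then

$$\zeta_{k+1}=\zeta_k+\frac{1}{k+n^0+1}\Big((\mathbf e_{s_k},X_k\mathbf e_{s_k})-\zeta_k\Big).$$

The first three coordinates sum to one. Valuations are bounded, so choice probabilities are bounded away from zero, and almost surely so are these three coordinates. Positive reward variances make the noise covariance positive definite along this affine space, locally uniformly.

The mean field is $\dot\zeta=\Psi(r,q)-\zeta$. Here $r,q$ are the probabilities of choosing $b$ in its two menus, and $\Psi$ is the injective affine map giving the expected choice indicators and rewards. Distance to the convex set $\Psi([0,1]^2)$ decays exponentially, so this set contains every compact invariant set. Writing $\zeta=\Psi(R,Q)$ gives $v_a=0$ and

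$$\dot R=\sigma(x)-R,\qquad \dot Q=\sigma(d)-Q,\qquad x=\frac{2R-3Q}{R+Q},\quad y=\frac{2-4Q}{2-Q},\quad d=x-y . \tag{13}$$

Rest points of (13) correspond to SVE. Direct calculation gives

$$(R+Q)\dot x=r(2-x)-q(3+x),\qquad d>0\iff R>\frac{Q(8-7Q)}{2+2Q}. \tag{14}$$

The last fraction is below $\frac45$, because $35Q^2-32Q+8>0$. Thus $R\ge\frac45$ implies $d>0$.

**Step 2: the SVE.** An SVE exists by Brouwer's theorem. Take rest points along $\beta\to\infty$ such that $R,Q,x,y$ converge, and consider their limits.

If $x>0$, then $R=1$, so $d>0$ and $Q=1$. This gives $x=-\frac12$, a contradiction. Hence $x\le0$. If $y>0$, then (5) gives $Q/R\to0$ and $x=2$, again a contradiction. Hence $y\le0$, that is, $Q\ge\frac12$.

Since $Q>0$, we have $x\ge y\ge-2$, which forces $R>0$ and so $x\ge0$. Therefore $x=0$ and $Q=2R/3<1$, which forces $d=0$. The limit is $\mathbf z^\circ:=(R,Q)=(\frac34,\frac12)$.

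At $\mathbf z^\circ$,

$$J:=\frac{\partial(x,d)}{\partial(R,Q)}=\begin{pmatrix}8/5&-12/5\\ 8/5&4/15\end{pmatrix},\qquad \operatorname{diag}(2,3)\,J=\begin{pmatrix}16/5&-24/5\\ 24/5&4/5\end{pmatrix}. \tag{15}$$

The second matrix has positive definite symmetric part. Put

$$\delta_1:=x-\beta^{-1}\log\frac R{1-R},\qquad \delta_2:=d-\beta^{-1}\log\frac Q{1-Q}.$$

Rest points are the zeros of $(2\delta_1,3\delta_2)$. For large $\beta$, this map is strictly monotone on a small fixed closed disc $\mathcal D$ centered at $\mathbf z^\circ$. The rest point is therefore unique. The probability of choosing $b$ there is $(R+Q)/3\to5/12$, proving (i).

The Jacobian of (13) at the rest point, divided by $\beta$, tends to $\operatorname{diag}(\frac3{16},\frac14)J$. This matrix has positive trace and determinant, so the rest point is a source. By the Poincaré–Bendixson theorem, every other solution converges to a periodic orbit.

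**Step 3: periodic orbits stay away from $\mathbf z^\circ$.** We adapt the Lyapunov function for perturbed best-response dynamics used by Hofbauer and Hopkins (2005). Let $\mathrm{KL}$ denote relative entropy between Bernoulli laws, and set

$$V:=\beta^{-1}\big(2\,\mathrm{KL}(R\,\|\,r)+3\,\mathrm{KL}(Q\,\|\,q)\big).$$

Differentiation gives

$$\dot V=2\dot R\,\dot x+3\dot Q\,\dot d-2\delta_1\dot R-3\delta_2\dot Q .$$

On $\mathcal D$, the coordinate $R$ is bounded away from $0$ and $1$, so $|\dot R|\ge\kappa\min\{1,\beta|\delta_1|\}$. It follows that

$$|\delta_1\dot R|\le\kappa^{-1}\max\{|\delta_1|,\beta^{-1}\}\,\dot R^2 ,$$

and similarly for $Q$. Shrinking $\mathcal D$ and increasing $\beta$ makes these coefficients arbitrarily small. By (15), we may thus assume $\dot V\ge\frac12(\dot R^2+\dot Q^2)$ on $\mathcal D$.

As $\beta\to\infty$, $V$ converges uniformly on $\mathcal D$ to $2(x^+-Rx)+3(d^+-Qd)$. This limit vanishes at $\mathbf z^\circ$ and is positive elsewhere on $\mathcal D$. Hence there is a smaller fixed disc $\mathcal D'$ around $\mathbf z^\circ$ such that $\max_{\mathcal D'}V<\min_{\partial\mathcal D}V$ for all large $\beta$.

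A periodic orbit meeting $\mathcal D'$ could not reach $\partial\mathcal D$ in backward time. It would lie in $\mathcal D$, where $V$ increases strictly along it. So no periodic orbit meets $\mathcal D'$.

**Step 4: greedy paths contain at most one burst.** Define greedy paths for (13) as in Lemma B.1. Consider one that has $R(0)>0$ and avoids $\mathbf z^\circ$. Since $R(t)\ge R(0)e^{-t}$, the valuation $x$ is continuous along it. We claim that

$$\int_0^\infty R\,dt\le1+\log15<4 . \tag{16}$$

By (14), once $x$ is negative it stays negative. At a point of the path with $x=0$, we have $Q\ne\frac12$. If $Q<\frac12$, then $q=0$ and $\dot x\ge0$ nearby. If $Q>\frac12$, then $q=1$ and $\dot x<0$ nearby.

Since $\dot x=0$ almost everywhere on $\{x=0\}$, (14) now gives $r=0$ almost everywhere on that set. Also, an interval on which $x>0$ can end only at a point with $Q>\frac12$, after which $x$ is negative forever. Thus there is at most one such interval, and $\int_0^\infty r\,dt$ is its length.

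Within time $\log5$ of the start of this interval, $R\ge\frac45$, and thereafter $q=1$. Within a further time $\log3$, we have $Q\ge\frac23$ and hence $x\le0$. Its length is therefore at most $\log15$. Integrating $\dot R=r-R$ gives (16).

**Step 5: long-run frequencies.** Fix $\delta>0$ and put $L:=4/\delta$. For all large $\beta$, every periodic solution with $R(0)\ge\delta$ satisfies $\int_0^LR\,dt\le4$. Otherwise, compactness and Step 3 would give a greedy path that avoids $\mathbf z^\circ$ and contradicts (16). Covering the times at which $R\ge\delta$ by successive blocks of length $L$, we obtain $\langle R\rangle\le\delta$ on every periodic orbit.

If $Q\ge9R$, then $x\le-\frac52$, so $q\le e^{-\beta/2}$. At a maximum of $Q-9R$ along a periodic orbit, we have $Q-9R=q-9r$. Hence $Q\le9R+e^{-\beta/2}$ along the entire orbit. The averages of $r,q$ equal those of $R,Q$, so for large $\beta$,

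$$\langle\Xi_b\rangle=\tfrac13\langle R+Q\rangle\le\tfrac13\big(10\delta+e^{-\beta/2}\big)\le4\delta .$$

By Step 2, the same bound holds on every orbit other than the rest point. Take $\delta=\varepsilon/4$. Lemma A.2 with $\nu=1$ and the martingale strong law now give (ii). □
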